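# Same Target, Different Limits: Exact Training Dynamics of the Losses that Connect DPO and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The UDRRA framework of Su et al. connects Reinforcement Learning (RL) to Direct Preference Optimization (DPO) through four on-policy losses, called BDA, RA, RDA and PRA. All four are minimized by the same Boltzmann policy. We determine how far this equivalence extends from minimizers to training. First, we solve the natural gradient flows of RA and RDA exactly: they learn the Boltzmann policy with every response above a reward cutoff deleted. Next, we compute the cost for standard Gaussian rewards at large inverse temperature $\tau$. BDA gains reward $\tau$. RA gains the fraction $1-e^{-2\pi/\sqrt{27}}\approx0.70$ of this, RDA gains $(\frac32\log\tau+O(1))/\tau$, and PRA never gains more than $o(1)$. Finally, we show that RA and RDA do reach the target when $\tau$ times the largest advantage is at most $2$, and that $2$ is sharp. Under ordinary gradient flow with large $\tau$, RDA and PRA select the same response for a reward and for its negative.

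## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) aims at the Boltzmann policy $\pi^*\propto\pi_{\rm ref}e^{\tau r}$, where $r$ is the reward and $1/\tau$ is the KL coefficient. Since DPO [2], a new loss has usually been justified by showing that $\pi^*$ minimizes it.

Su et al. [1] organize such losses by the reward information they use. Boltzmann Distribution Approximation (BDA) matches distributions, Reward Approximation (RA) matches rewards, Reward Difference Approximation (RDA) matches reward differences, and Preference Reward Approximation (PRA) matches preference probabilities. Their Theorems 4.1–4.4 show that the four share one minimizer. Their Table 2 gives smoothness constants, and hence rates for reaching a small gradient. The constants suggest that RA can outperform BDA and that a larger $\tau$ helps. Tang et al. [3] train language models with the RDA loss, and argue from the shared minimizer that its full gradient leads to $\pi^*$.

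However, neither a shared minimizer nor a small gradient identifies the policy that training returns. We therefore study three questions:

1. Where do these losses take the reference policy?
2. How much reward does each one gain on a typical instance?
3. For which $\tau$ does equivalence of minimizers imply equivalence of outcomes?

Our starting point is that, under the natural gradient, every log-probability in RA and RDA obeys the same Riccati equation. This reduces training to two scalar equations, whatever the number of responses. The contributions are as follows:

- We solve the RA and RDA flows and identify their limits (Section 3).
- We separate all four scenarios from the target value or from one another on one Gaussian instance, with exact leading constants for RA and RDA (Section 4).
- We find the sharp range of $\tau$ in which RA and RDA always succeed, and show that RDA and PRA also fail under ordinary gradients (Section 5).

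## 2 Preliminary

### 2.1 Problem Setup

Policies are tabular, as in [1], so prompts decouple and we fix one. The response set may be finite or infinite. We assume $\mathbb E_{\pi_{\rm ref}}e^{\lambda r}<\infty$ for all real $\lambda$, and write
$$s=\tau r,\qquad \pi^*\propto e^{s}\pi_{\rm ref},\qquad u=\log\frac{d\pi}{d\pi^*}.$$
For responses $y,y'$, the true and implicit reward differences are
$$d=r(y)-r(y'),\qquad h=\frac1\tau\log\frac{d\pi}{d\pi_{\rm ref}}(y)-\frac1\tau\log\frac{d\pi}{d\pi_{\rm ref}}(y').$$
Let $\sigma$ be the sigmoid and let $\ell(h,d)=\mathrm{KL}(\mathrm{Ber}(\sigma(d))\,\|\,\mathrm{Ber}(\sigma(h)))$.

Table 1 lists the posterior versions of the losses in [1]. A uniform reference gives the plain versions. We drop constant factors, which only rescale time.

| Scenario | Method | Loss $\mathcal L(\pi)$ | $g=\delta\mathcal L/\delta\pi$, up to an additive constant |
|---|---|---|---|
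| (1) | Forward-BDA | $\mathbb E_\pi u$ | $u$ |
| (2) | RA | $\mathbb E_\pi u^2$ | $(u+m)^2$ with $m=1$ |
| (3) | RDA | $\mathrm{Var}_\pi u$ | $(u+m)^2$ with $m=1-\mathbb E_\pi u$ |
| (4) | PRA | $\mathbb E_{y,y'\sim\pi}\ell(h,d)$ | $2\mathbb E_{y'\sim\pi}[\ell+\tau^{-1}\partial_h\ell]$ |

*Table 1: The four losses and their first variations.*

**Definition 2.1 (Natural gradient flow).** The flow of a loss is
$$\partial_t\pi_t=-\pi_t\,(g_t-\bar g_t),\qquad \bar g_t=\mathbb E_{\pi_t}g_t,\qquad\pi_0=\pi_{\rm ref}.\tag{1}$$
Its expected reward is $R_t=\mathbb E_{\pi_t}r$.

This is the small-step limit of natural policy gradient [5] and of KL-penalized policy updates. For RA and RDA, a solution is a family of densities that satisfies (1) at every response, with $m_t$ and $\bar g_t$ continuous. Where the density vanishes, the right side takes its limiting value $0$.

The gradient $g$ includes the dependence of the sampling distribution on $\pi$, as in the smoothness analysis of [1, Appendix F]. Our results do not concern offline DPO or methods that hold the sampler fixed when differentiating.

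### 2.2 Related Works

**Forward-BDA.** This is KL-regularized RL. Its flow has the known solution $\pi_t\propto\pi_{\rm ref}\exp((1-e^{-t})s)$, which converges to $\pi^*$ [6, 7].

**RA.** This is the $f$-divergence with $f(x)=x\log^2x$. Carrillo et al. [7] prove exponential convergence of well-posed flows (1) for convex $f$ with $f''(1)>0$. The RA generator is not convex on $(0,1/e)$, so their theory does not cover it.

**RDA and PRA.** RDA is the on-policy loss of AGRO [3] and an instance of the log-variance loss [8]. With the sampler held fixed, its gradient is a multiple of the Forward-BDA gradient [3, 8]. On-policy AGRO uses the full gradient studied here. PRA is the objective behind the trust-region method of [4]. Appendix A discusses further work.

## 3 The Exact Solution of RA and RDA

In both scenarios, (1) reads $\dot u=-(u+m_t)^2+\bar g_t$, with coefficients shared by all responses. Solutions of a common Riccati equation are related by Möbius maps. This fact underlies the Watanabe–Strogatz reduction for coupled oscillators [10, 11], and here it gives the whole training path.

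**Theorem 3.1.** The RA flow and the RDA flow each have a unique solution, defined for all $t\ge0$. For $t>0$,
$$\pi_t\propto e^{-w_t}\pi^*,\qquad w_t=\begin{cases}\dfrac{b_t}{c_t-s},&s<c_t,\\[2mm]+\infty,&s\ge c_t.\end{cases}\tag{2}$$
The two parameters satisfy
$$\dot c=-b,\qquad \dot b=-2Ab,\qquad A=\begin{cases}1-\log\mathbb E_{\pi^*}e^{-w}&\text{for RA},\\ 1+\mathbb E_{\pi}w&\text{for RDA}.\end{cases}\tag{3}$$
Both decrease from $+\infty$. We have $b_t\to0$ and $c_t\to c_\infty\in\mathbb R$, where $\pi_{\rm ref}(s<c_\infty)>0$ and
$$0<c_t-c_\infty\le b_t/2.\tag{4}$$

**Corollary 3.2.** Every response with $s>c_\infty$ has density exactly zero after a finite time. If $\pi_{\rm ref}(s=c_\infty)=0$, then
$$\pi_t\to\pi^*(\,\cdot\mid \tau r<c_\infty)$$
in total variation, and $R_t$ converges to the expected reward $R_\infty$ of this limit.

The proofs are in Appendix B. The deleted responses are the *best* ones. They start furthest below their target probabilities, and an on-policy squared loss can remove such a residual by ceasing to sample it. In particular, if the reward is unbounded above, neither flow reaches $\pi^*$ for any $\tau>0$.

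## 4 Limit Distribution Analysis

We now measure how much is lost when the reward is standard Gaussian under $\pi_{\rm ref}$. Then $R_0=0$, and the reward has law $N(\tau,1)$ under $\pi^*$. Forward-BDA attains $R_\infty=\tau$. All asymptotics in this section are as $\tau\to\infty$.

### 4.1 Scenario (2): Reward Approximation

**Theorem 4.1.** For RA,
$$\frac{R_\infty}{\tau}\longrightarrow 1-e^{-2\pi/\sqrt{27}}=0.7015\ldots,$$
and $c_\infty/\tau^2$ has the same limit.

The proof is in Appendix C.1. The policy moves upward while the cutoff moves downward, and they meet about 70% of the way to the target. The deleted responses carry all but $e^{-\Theta(\tau^2)}$ of the target's mass.

### 4.2 Scenario (3): Reward Difference Approximation

**Theorem 4.2.** For RDA, $c_\infty=\frac32\log\tau+O(1)$ and
$$R_\infty=\frac{\frac32\log\tau+O(1)}{\tau}.$$

The proof is in Appendix C.2. Corollary 3.2 gives $R_\infty\le\tau$ for every $\tau$, so $\sup_{\tau>0}R_\infty$ is finite. Thus no choice of KL coefficient lets RDA gain more than an absolute constant number of standard deviations. Passing from RA to RDA cancels the partition function and preserves the minimizer, but it loses a factor of order $\tau^2/\log\tau$ in reward.

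### 4.3 Scenario (4): Preference Reward Approximation

**Theorem 4.3.** For PRA, $\sup_{t\ge0}R_t\to0$.

The proof is in Appendix C.3. It uses a stability argument, since PRA has no Riccati structure. The bound holds at all times, so early stopping does not help.

### 4.4 Summary

| Method | Reward of the minimizer | Reward obtained by training |
|---|---|---|
| Forward-BDA | $\tau$ | $\tau$ |
| RA | $\tau$ | $(1-e^{-2\pi/\sqrt{27}}+o(1))\,\tau$ |
| RDA | $\tau$ | $(\frac32\log\tau+O(1))/\tau$ |
| PRA | $\tau$ | at most $o(1)$ |

*Table 2: The four losses on standard Gaussian rewards.*

The same behavior occurs on large finite response sets, which are the setting of [1].

**Corollary 4.4.** Let $\pi_{\rm ref}$ be uniform on $K$ responses with independent $N(0,1)$ rewards. Fix $\tau$ and let $K\to\infty$. Almost surely:

- for RA and RDA, both $\liminf_tR_t$ and $\limsup_tR_t$ converge to the Gaussian value $R_\infty$;
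- for PRA, $\limsup_K\sup_tR_t\le\epsilon(\tau)$, where $\epsilon$ is deterministic and $\epsilon(\tau)\to0$ as $\tau\to\infty$.

The proof is in Appendix C.4.

## 5 Influence of the Temperature and the Optimizer

In this section the response set is finite and the reward is not constant.

### 5.1 Q1: For Which $\tau$ Is the Target Reached?

**Theorem 5.1.** If $\tau(\max r-\mathbb E_{\pi_{\rm ref}}r)\le2$, the RA and RDA flows converge exponentially to $\pi^*$. For every $\tau>0$ and $\Delta_0>2$, there is a two-response instance with $\tau(\max r-\mathbb E_{\pi_{\rm ref}}r)\le\Delta_0$ on which both flows put all their mass on the worse response in finite time.

The proof is in Appendix D.1. For RA and RDA, the equivalence in [1] therefore improves to a convergence guarantee up to the constant $2$, and no further.

### 5.2 Q2: Does the Ordinary Gradient Avoid the Failure?

The rates in [1] concern ordinary gradients in the logits. Let $\pi_\theta=\mathrm{softmax}(\theta)$ and $\pi_{\rm ref}=\pi_{\theta_0}$. Consider
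$$\dot\theta=-\nabla_\theta\,\mathbb E_{y,y'\sim\pi_\theta}\ell(h,d),\qquad\theta(0)=\theta_0.\tag{5}$$
Here $\ell$ may be any nonnegative $C^2$ function, independent of $\tau$, such that
$$\ell(0,0)=0,\qquad \ell(0,d)=\ell(0,-d)>0\quad(d\ne0).$$
This covers RDA, where $\ell=(h-d)^2$. It also covers PRA with $\sigma$ replaced by any strictly increasing $C^2$ link $S:\mathbb R\to(0,1)$ that has the symmetric complementarity $S(-d)=1-S(d)$ assumed in [1].

**Theorem 5.2.** Let the $K$ rewards be distinct. For Lebesgue-almost every $\theta_0\in\mathbb R^K$, there is a response $j$ such that (5) satisfies
$$\lim_{\tau\to\infty}\liminf_{t\to\infty}\pi_{\theta_t}(j)=1$$
both for the reward $r$ and for the reward $-r$.

The proof is in Appendix D.2. Reversing every preference leaves the selected response unchanged, although it moves the target from the best response to the worst.

## 6 Conclusion

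We solved the natural gradient flows of RA and RDA and showed that they delete the top of the reward distribution. On Gaussian rewards, losses with one common minimizer gain all, about 70%, or a vanishing part of its reward. The target equivalence and stationarity bounds of [1] therefore cannot be strengthened to general guarantees on the trained policy.

Our results concern exact gradient flows of tabular policies. We have not determined the decay rate in Theorem 4.3, or the effects of sampling noise and shared parameters.

## Appendix Contents

- Appendix A: Related Work.
- Appendix B: Proof in Section 3.
- Appendix C: Proof in Section 4.
- Appendix D: Proof in Section 5.

## A Related Work

**Failures of on-policy training.** Huang et al. [9] construct an instance on which ordinary gradients of the RL objective lose coverage and need exponentially many steps. Our failures are permanent and occur on typical instances, under an optimizer for which the RL objective converges exponentially fast.

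SAIL [12] differentiates the DPO cross-entropy through the sampler, and [13] studies its convergence. That objective does not have $\pi^*$ as its target [4]. Likewise, [14] shows that a biased partition function can move the minimizer of an on-policy squared loss. In our results the minimizer is correct, and the error comes from the dynamics alone.

**Techniques.** The Möbius reduction is classical [10, 11]. Here it must be continued through poles, which produce the cutoff. Generic convergence to pure states is known for replicator-type dynamics [15], and volume arguments are standard in that field [16]. Appendix D.2 uses such an argument for ordinary softmax gradients.

## B Proof in Section 3

**Step 1: Small times.** Adding a constant to $r$ changes neither the target nor the losses, so assume $\pi_{\rm ref}(s\le0)>0$. For $\alpha>0$ and $\gamma\ge0$, set
$$\phi=\frac{\alpha s}{1-\gamma s}\ \text{ if }\gamma s<1,\qquad\phi=+\infty\ \text{ otherwise}.$$
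Let $N=\mathbb E_{\pi^*}e^{-\phi}>0$ and $\pi_{\alpha,\gamma}=e^{-\phi}\pi^*/N$. Then $\pi_{1,0}=\pi_{\rm ref}$. At $\pi_{\alpha,\gamma}$ we have $u+m=\mu-\phi$, where
$$\mu=1-\log N\ \text{ for RA},\qquad \mu=1+\mathbb E_{\pi_{\alpha,\gamma}}\phi\ \text{ for RDA}.$$

Note that $\partial_\alpha\phi=\phi/\alpha$, $\partial_\gamma\phi=\phi^2/\alpha$ and $\phi\ge-\alpha|s|$. Each function $\phi^ke^{-\phi}$, extended by zero past the pole, is smooth in $(\alpha,\gamma)$ and bounded in absolute value by $k!\,e^{2\alpha|s|}$. Hence we may differentiate under expectations, and $\mu$ is smooth up to $\gamma=0$. For small times, solve
$$\dot\alpha=-2\mu\alpha,\qquad\dot\gamma=\alpha,\qquad(\alpha_0,\gamma_0)=(1,0).\tag{6}$$
Then $\dot\phi=\phi^2-2\mu\phi=g-\mu^2$, so $\pi_{\alpha,\gamma}$ solves (1).

**Step 2: All times.** Once $\gamma>0$, put $c=1/\gamma$ and $b=\alpha/\gamma^2$. Then $w=\phi+b/c$ and $A=\mu+b/c$, and (6) becomes (3).

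Let $\underline s$ be the essential infimum of $s$. As in Step 1, the system (3) is smooth on $\{b>0,\ c>\underline s\}$. There it gives $\dot w=w^2-2Aw=g-A^2$, so (2) solves (1).

Since $w\ge0$, we have $A\ge1$. Thus $\dot b\le-2b$, and $c-b/2$ is nondecreasing. In particular $c$ is bounded below.

If $\underline s$ is finite, let $\underline w=b/(c-\underline s)$. Then $A\ge1+\underline w$, so $\dot{\underline w}\le-2\underline w$. Also $\frac{d}{dt}\log(c-\underline s)=-\underline w$. Hence $c$ stays bounded away from $\underline s$.

In either case $\mathbb E_{\pi^*}e^{-w}$ stays bounded away from zero after any positive time. So $A$ stays bounded, and $b$ cannot vanish in finite time. The solution is therefore global, with $b_t\to0$ and $c_\infty>\underline s$. Monotonicity of $c$ and of $c-b/2$ gives (4).

**Step 3: Uniqueness.** Take any solution, with its coefficients $m_t$ and $\bar g_t$. At each response, the density $f=e^u$ solves
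$$\dot f=-f\big((\log f+m)^2-\bar g\big).$$
The right side is locally Lipschitz for $f>0$ and negative for small $f>0$. So this scalar equation has unique forward solutions, and zero is absorbing.

Let $v$ solve $\dot v=-(v+m)^2+\bar g$ for small times, with $v_0=\log\mathbb E_{\pi_{\rm ref}}e^s$. Solve (6) with $v+m$ in place of $\mu$. Then $v-\phi$ satisfies the same Riccati equation and initial condition as $u$, and it tends to $-\infty$ at the pole. Hence $f=e^{v-\phi}$. Normalization forces $v=-\log N$, so $v+m=\mu(\alpha,\gamma)$. The solution thus agrees with ours for small times.

At any later time of agreement, the same argument restarts with $w$ and (3) in place of $\phi$ and (6). This proves Theorem 3.1.

**Step 4: The limit.** We have $0\le e^{-w_t}\le1$. This weight tends to $1$ where $s<c_\infty$ and is eventually $0$ where $s>c_\infty$. Dominated convergence gives Corollary 3.2. ∎

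## C Proof in Section 4

### C.1 Proof of Theorem 4.1

**Step 1: The limiting equation.** Put $\rho=r/\tau$ and $\hat\gamma=\tau^2\gamma$. Under $\pi^*$ we have $\rho\sim N(1,\tau^{-2})$, so
$$N=\frac{\tau}{\sqrt{2\pi}}\int_{\hat\gamma\rho<1}e^{-\tau^2J(\rho)}d\rho,\qquad J(\rho)=\frac{(1-\rho)^2}{2}+\frac{\alpha\rho}{1-\hat\gamma\rho}.$$
Here $J''\ge1$, and $J$ has a unique interior minimizer. By the implicit function theorem, the minimizer and the minimum $J_*$ are smooth on $\{\alpha>0,\hat\gamma\ge0\}$.

The bound $J''\ge1$ gives $N\le e^{-\tau^2J_*}$. On compact parameter sets, $J''$ is bounded near the minimizer, which gives $N\ge C^{-1}e^{-\tau^2J_*}$ for large $\tau$. Hence $\mu/\tau^2\to J_*$ locally uniformly. By (6), the trajectory satisfies $d\alpha/d\hat\gamma=-2\mu/\tau^2$. The limiting equation is
$$\frac{d\alpha}{d\hat\gamma}=-2J_*(\alpha,\hat\gamma),\qquad\alpha(0)=1.\tag{7}$$
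In the coordinates $\hat c=1/\hat\gamma=c/\tau^2$ and $\hat b=\alpha/\hat\gamma^2=b/\tau^4$, it reads
$$\frac{d\hat b}{d\hat c}=2\min_{\rho<\hat c}\left[\frac{(1-\rho)^2}{2}+\frac{\hat b}{\hat c-\rho}\right].\tag{8}$$

**Step 2: Its solution.** For $k\ge0$, define
$$q(k)=\exp\left(-\int_k^\infty\frac{dv}{1+v+v^2}\right),\qquad \hat c(k)=1-q+kq,\qquad\hat b(k)=k^2q^3.$$
For $k>0$, the convex function in brackets in (8) is stationary at $\rho=1-q$. So the right side of (8) equals $q^2(1+2k)$. Differentiation gives
$$\hat c'(k)=\frac{qk(k+2)}{1+k+k^2},\qquad\hat b'(k)=\frac{q^3k(k+2)(2k+1)}{1+k+k^2}.$$
The ratio is also $q^2(1+2k)$, so this curve solves (8). As $k\to\infty$, we have $(\hat b/\hat c^2,1/\hat c)\to(1,0)$. The curve is therefore the unique solution of (7). Its endpoint is
$$\hat b(0)=0,\qquad\hat c(0)=1-e^{-2\pi/\sqrt{27}},$$
because $\int_0^\infty(1+v+v^2)^{-1}dv=2\pi/\sqrt{27}$.

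**Step 3: The endpoint at finite $\tau$.** Fix $k\in(0,1)$, so that $\hat c(k)<1$. By Step 1 and Grönwall's inequality, for large $\tau$ the true trajectory reaches $\hat c=\hat c(k)$ with $\hat b=\hat b(k)+o(1)$. From then on, the Gaussian tail bound gives
$$\frac{d\hat b}{d\hat c}=\frac{2A}{\tau^2}\ge-\frac2{\tau^2}\log\pi^*(s<c)\ge(1-\hat c(k))^2.$$
Therefore
$$0\le\hat c(k)-\frac{c_\infty}{\tau^2}\le\frac{\hat b(k)+o(1)}{(1-\hat c(k))^2}.$$
Letting $\tau\to\infty$ and then $k\to0$ gives $c_\infty/\tau^2\to\hat c(0)$.

The limiting reward law is $N(\tau,1)$ conditioned on $r<c_\infty/\tau$. This cutoff lies below the mean $\tau$, so the conditional mean is $c_\infty/\tau-O(1)$. ∎

### C.2 Proof of Theorem 4.2

Put $a=\sqrt b$, $z=c-a$ and $D=A-a$. By (3),
$$\dot a=-aA,\qquad\dot z=aD,\qquad-\frac{dz}{da}=\frac{D}{a+D},\tag{9}$$
where $a+D=A\ge1$. The variable $a$ decreases from $\infty$ to $0$. At $t=0$ we have $\mu=1$, so (6) gives $z=(1-\sqrt\alpha)/\gamma\to1$ as $t\downarrow0$. Below, $\tau$ is large and all implied constants are absolute.

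**Step 1: Two identities.** Under $\pi_t$, the variable $x=c-s>0$ has density proportional to
$$\exp\left(-x-\frac{a^2}x-\frac{(c-x)^2}{2\tau^2}\right).$$
For the two functions $\psi$ used below, integration by parts has no boundary terms and gives
$$\mathbb E\left[\psi'(x)+\psi(x)\left(\frac{a^2-x^2}{x^2}+\frac s{\tau^2}\right)\right]=0.$$
Write
$$\delta=a-x,\qquad W=\frac{\delta^2}{x},\qquad\xi=\frac a{a+x},\qquad\varepsilon=\frac a{\tau^2}.$$
Then $s=z+\delta$ and $w=a^2/x$.

First take $\psi=x-a$. This gives
$$\mathbb EW\le\mathbb E\left[W\,\frac{a+x}{x}\right]=1-\frac{\mathbb E[\delta(z+\delta)]}{\tau^2}\le1+\frac{z^2}{4\tau^2}.$$
Also $(2\xi-1)^2=Wx/(a+x)^2\le W/(4a)$. Hence, whenever $|z|\le2\tau$,
$$\mathbb EW\le2,\qquad\mathbb E|\xi-\tfrac12|\le(8a)^{-1/2}.\tag{10}$$

Next take $\psi=ax/(a+x)=a(1-\xi)$. Direct calculation gives
$$\psi'=\xi^2,\qquad\psi\,\frac{a^2-x^2}{x^2}=w-a,\qquad\psi\delta=\frac a2(w-a)-aW\left(1-\frac\xi2\right).$$
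Since $\mathbb Ew-a=D-1$, we obtain
$$\left(1+\frac\varepsilon2\right)(D-1)=-\mathbb E\xi^2-\varepsilon z\,\mathbb E(1-\xi)+\varepsilon\,\mathbb E\left[W\left(1-\frac\xi2\right)\right].\tag{11}$$
At $z=0$ this gives $D>0$. By (9), $z$ stays positive forever.

**Step 2: The range $a\ge\tau^2$.** Here $\varepsilon/(1+\varepsilon/2)\ge2/3$. At $z=15$, (10) gives $\mathbb E(1-\xi)\ge1/4$. Then (11) gives
$$D-1\le\tfrac23\left(2-\tfrac{15}4\right)<-1,$$
so $\dot z<0$. Thus $0<z\le15$ throughout this range.

**Step 3: The range $34\le a\le\tau^2$.** Here $\varepsilon\le1$. While $z\le2\tau$, (10) and (11) give $D\le3$. By (9),
$$z\le15+3\log(\tau^2/a).\tag{12}$$
The right side is below $2\tau$ for large $\tau$, so (12) holds throughout the range. It implies $\varepsilon z\le17$. Hence $-17\le D\le3$ and $a+D\ge a/2$.

By (10), $\mathbb E\xi^2=\frac14+O(a^{-1/2})$. Substituting in (11) and then in (9) gives
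$$D=\frac34+O\big(a^{-1/2}+\varepsilon(1+z)\big),\qquad-\frac{dz}{da}=\frac3{4a}+O\left(a^{-3/2}+\frac{1+z}{\tau^2}\right).$$
By (12), the last error term has integral $O(1)$ over $[34,\tau^2]$. So $z=\frac32\log\tau+O(1)$ at $a=34$.

**Step 4: The limit.** Applying (4) at $a=34$ gives $c_\infty=\frac32\log\tau+O(1)$. Under the limiting policy, $x=c_\infty-s>0$ has density proportional to
$$\exp\big(-(1-c_\infty/\tau^2)x-x^2/(2\tau^2)\big).$$
Its mean is at most $(1-c_\infty/\tau^2)^{-1}\le2$. Therefore $\tau R_\infty=c_\infty-O(1)$. ∎

### C.3 Proof of Theorem 4.3

Identify responses with their rewards, and write $\pi_F\propto e^{-F(r)}\pi_{\rm ref}$. Then $h=(F(r')-F(r))/\tau$, and the flow is $\dot F=g[F]$ with $F_0=0$. With $H$ denoting binary entropy,
$$\ell(h,d)=\log(1+e^h)-\sigma(d)h-H(\sigma(d)).$$
We use the following facts:
$$\partial_h\ell=\sigma(h)-\sigma(d),\qquad\partial_d(\ell+\tau^{-1}\partial_h\ell)=\sigma'(d)(d-h-\tau^{-1}),\tag{13}$$
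$$2(\sigma(h)-\sigma(d))^2\le\ell\le(h-d)^2/8.\tag{14}$$
The bounds in (14) follow from Pinsker's inequality and from $\partial_h^2\ell\le1/4$.

Let $\|F\|$ be the largest of the sup norms of $F,F',F''$. For bounded $h$, the function $\ell$ and each of its derivatives are bounded uniformly in $d$. So $F\mapsto g[F]$ is locally Lipschitz, both in the sup norm and in $\|\cdot\|$. It has linear growth in the sup norm, so the flow exists uniquely for all time among bounded continuous functions. Along it, $\dot{\mathcal L}=-\mathrm{Var}(g)\le0$. Also $\bar g=2\mathcal L$, because $\partial_h\ell$ changes sign when the two responses are swapped.

Put $\Lambda(d)=2\ell(0,d)$. Then $\Lambda$ is even, $\Lambda(0)=0$ and $\Lambda'(d)=2d\sigma'(d)$. Below, $C$ denotes absolute constants. For $\tau\ge1$ and $\|F\|\le\tau$, the chain rule gives
$$\|g[F]-\Lambda*\pi_F\|\le C\,\frac{1+\|F\|}\tau,\qquad\|\Lambda*\pi_F-\Lambda\|\le C\,\mathbb E_{\pi_F}|r|.\tag{15}$$

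**Step 1: The flow at $\tau=\infty$.** Let $\dot F^\infty=\Lambda*\pi_{F^\infty}$ with $F_0^\infty=0$. We show that $\|F_t^\infty/t-\Lambda\|\to0$.

A symmetric unimodal law $\nu$ is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. Since $\Lambda(r+a)>\Lambda(r-a)$ for $r,a>0$, the function $\Lambda*\nu$ is even and strictly increasing in $|r|$.

Hence the vector field maps the closed convex cone of even functions that are nondecreasing in $|r|$ into itself. By Picard iteration, $F_t^\infty$ and its time increments lie in this cone. So $|r|$ decreases stochastically along the flow, and the policies converge in Wasserstein distance to a symmetric unimodal law $\nu$.

It follows that $\|F_t^\infty/t-\Lambda*\nu\|\to0$. The limit is strictly increasing in $|r|$, so the policies concentrate at $0$. Thus $\nu=\delta_0$, as required.

**Step 2: Functions near $\Lambda$.** We have $\Lambda''(0)=1/2$, and $\Lambda$ increases with $|r|$. So there is $\eta_0>0$ such that every $G$ with $\|G-\Lambda\|\le\eta_0$ has a unique minimizer $z$. This minimizer lies in a fixed interval around $0$ on which $G''\ge1/C$, and
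$$C^{-1}\min\{(r-z)^2,1\}\le G(r)-G(z)\le C(r-z)^2.$$
Gaussian integration then gives, for $t\ge1$,
$$\mathbb E_{\pi_{\rm ref}}e^{-t(G-G(z))}\ge\frac1{C\sqrt t},\qquad\mathbb E_{\pi_{tG}}(r-z)^2\le\frac Ct.\tag{16}$$

**Step 3: Times up to order $\tau$.** Fix $\delta>0$ and put $\eta=\min\{\eta_0,\Lambda(\delta)/4\}$. We choose $T$ large and $\kappa$ small, depending only on $\delta$, and then let $\tau$ be large.

By (15) and Grönwall's inequality, $\|F_t-F_t^\infty\|\to0$ uniformly on $[0,T]$. Since $F^\infty_t$ is even, $R_t\to0$ uniformly there. By Step 1, we may arrange that $\|F_T/T-\Lambda\|\le\eta/2$. The minimizer $z_T$ of $F_T$ tends to $0$.

Consider the maximal subinterval of $[T,\kappa\tau]$, starting at $T$, on which $\|F_t/t-\Lambda\|\le\eta$. For small $\kappa$ we have $\|F_t\|\le\tau$ there, and hence $|h|\le|d|$. At the minimizer $z_t$ of $F_t$ we have $\partial_rh=0$. So (13) and (16) give
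$$|g_t'(z_t)|\le C\big(\mathbb E_{\pi_t}|r-z_t|+\tau^{-1}\big)\le Ct^{-1/2}.$$
Differentiating $F_t'(z_t)=0$ and using $F_t''(z_t)\ge t/C$ gives $|\dot z_t|\le Ct^{-3/2}$. By (15) and (16),
$$\mathbb E_{\pi_t}|r|\le|z_T|+CT^{-1/2},\qquad\|g_t-\Lambda\|\le C\big(|z_T|+T^{-1/2}+\kappa\big).$$

Choose the parameters so that these bounds are at most $\delta$ and $\eta/2$. Integrating $\dot F=g$ gives $\|F_t/t-\Lambda\|\le\eta/2$. The subinterval is therefore all of $[T,\kappa\tau]$, and $R_t\le\delta$ up to time $t_1=\kappa\tau$.

**Step 4: All later times.** Let $f_t=\tau^{-1}\log(d\pi_t/d\pi_{\rm ref})$ and $\beta=\kappa\Lambda(\delta)/8$. For $r\ge\delta$,
$$F_{t_1}(r)-\min F_{t_1}\ge t_1(\Lambda(\delta)-2\eta)\ge4\beta\tau.$$
Together with (14) and (16), this gives, for large $\tau$,
$$f_{t_1}(r)\le-3\beta\quad(r\ge\delta),\qquad\mathcal L(\pi_{t_1})\le\frac C{\kappa\tau}.\tag{17}$$

Consider the maximal interval starting at $t_1$ on which $\pi_t(r\ge\delta)<1/4$. At every time, $\pi_t(f_t<-\beta)\le e^{-\beta\tau}\le1/4$. So on this interval, the set $\{r'<\delta,\ f_t(r')\ge-\beta\}$ has mass at least $1/2$.

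Suppose that $r\ge\delta$ and $f_t(r)\le-2\beta$. Against every $r'$ in that set, we have $d\ge0$ and $h\le-\beta$. By (13), (14) and (17), for large $\tau$,
$$g_t(r)\ge2\big(\tfrac12-\sigma(-\beta)\big)^2-\frac2\tau>2\mathcal L(\pi_t)=\bar g_t.$$
Thus $\partial_tf_t(r)<0$, and $f_t(r)$ can never rise through $-2\beta$. It follows that $\pi_t(r\ge\delta)\le e^{-2\beta\tau}\le1/16$ on the interval, which is therefore unbounded. For all $t\ge t_1$,
$$R_t\le\delta+e^{-2\beta\tau}\,\mathbb E_{\pi_{\rm ref}}|r|.$$
Since $\delta$ was arbitrary and $R_0=0$, the theorem follows. ∎

### C.4 Proof of Corollary 4.4

Almost surely, the empirical reward laws converge weakly to $N(0,1)$, and each exponential moment stays bounded.

For RA and RDA, the vector fields (6) and (3) then converge pointwise. The bounds in Appendix B make them locally Lipschitz uniformly in $K$, so the convergence is locally uniform. Hence $(b_t,c_t)$ converges at each fixed $t>0$. Taking $t$ large in (4) shows that the cutoffs $c_\infty$ converge.

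For each $K$, the weights $e^{-w_t}$ tend to $1$ below the cutoff and to $0$ above it. At the cutoff they lie in $[0,1]$, and any atom there has mass tending to zero as $K\to\infty$. This proves the first claim.

For PRA, the Gaussian solution has bounded $\|F_t\|$ on $[0,t_1]$. The integrands that define $g[F_t]$ are thus bounded and Lipschitz in $r'$, uniformly in $r$ and $t$. Weak convergence and Grönwall's inequality give convergence of the finite flows in the sup norm on $[0,t_1]$. So the reward bound of Step 3 and the bounds (17) hold up to errors that vanish as $K\to\infty$. The rest of Step 4 does not use the Gaussian law. ∎

## D Proof in Section 5

### D.1 Proof of Theorem 5.1

**Convergence.** Let $v=-u$ for RA and $v=\mathbb E_\pi u-u$ for RDA. In both cases $g=v^2-2v+1$. By Theorem 3.1, $M=\max v$ is attained at a best response. By Jensen's inequality, the hypothesis gives $M_0\le2$.

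For RA,
$$\dot v=v^2-2v-(\mathbb Eu^2+2\mathbb Eu),$$
where $\mathbb Eu=\mathrm{KL}(\pi\|\pi^*)\ge0$. For RDA, $\frac d{dt}\mathbb Eu=\mathrm{Cov}(v,g)=\mathbb Ev^3-2\mathbb Ev^2$, so
$$\dot v=v^2-2v-\mathbb E[v^2(3-v)].$$

In both cases, $\dot M<M^2-2M$ while $0<M\le2$. Hence $M$ falls below $2$ at once and then decays exponentially. Since $\pi_t\ge e^{-M_t}\pi^*$, the total variation distance to $\pi^*$ is at most $M_t$.

**Sharpness.** Take $r=(\Delta_0/\tau,0)$ and $\pi_{\rm ref}=(\epsilon,1-\epsilon)$. The gap $\Delta=u(2)-u(1)$ starts at $\Delta_0$ and satisfies
$$\dot\Delta=\begin{cases}\Delta^2-2(1+u(2))\Delta&\text{for RA},\\(1-2\pi(1))\Delta^2-2\Delta&\text{for RDA}.\end{cases}$$
While $\Delta\ge\Delta_0$, we have $\pi(1)\le\epsilon$. Also $u(2)\le-\log\pi^*(2)$, which tends to $0$ with $\epsilon$.

Since $\Delta_0>2$, for small $\epsilon$ both equations give $\dot\Delta\ge\lambda\Delta^2$ for some $\lambda>0$. So $\Delta$ reaches $+\infty$ in finite time. At that time $\pi(1)=0$, and it remains zero. ∎

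### D.2 Proof of Theorem 5.2

Let $M_{ij}=\ell(0,r_i-r_j)$ and $Q(\theta)=\pi_\theta^\top M\pi_\theta$. The matrix $M$ is symmetric with zero diagonal, and its other entries lie in an interval $[M_-,M_+]\subset(0,\infty)$. It is the same for $r$ and $-r$. As $\tau\to\infty$, the loss in (5) converges to $Q$ in $C^1$ on compact sets.

Any gradient flow of a nonnegative loss satisfies $\|\theta_T-\theta_0\|_2^2\le T\mathcal L(\theta_0)$, by Cauchy–Schwarz. In particular, all the flows below are global.

**Step 1: The flow of $Q$ almost always selects one response.** Write $n=M\pi$. Then $\partial_iQ=2\pi_i(n_i-Q)$. Since $M_{ii}=0$, we also have $\partial_in_i=-\pi_in_i$. Hence
$$\partial_i^2Q=(1-4\pi_i)\partial_iQ-2\pi_i^2Q.$$
Let $\Psi(\theta)=\log\sum_ie^{\theta_i}$, which is $1$-Lipschitz. Since $\sum_i\partial_iQ=0$, along $\dot\theta=-\nabla Q$ we have
$$\operatorname{div}(-\nabla Q)=2Q\|\pi\|_2^2-4\dot\Psi.$$

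Fix $\delta>0$ and a ball. Let $E$ be the set of starting points in the ball for which $Q(\theta_t)\ge\delta$ at all times. By Liouville's formula, the time-$T$ map has Jacobian at least
$$\exp\big(2\delta T/K-4\sqrt{M_+T}\big)$$
on $E$. This map is injective and sends $E$ into a ball of radius $O(\sqrt T)$. Letting $T\to\infty$ shows that $E$ has measure zero.

Since $Q$ is nonincreasing along the flow, $Q(\theta_t)\to0$ for almost every $\theta_0$. Now $Q\ge M_-(1-\|\pi\|_2^2)$ and the path is continuous. So the policy converges to a point mass at a single response $j$, which is the same for $r$ and $-r$.

**Step 2: The selection persists at finite $\tau$.** Fix $\eta\in(0,1/2)$. If $\pi(j)=1-\eta$, then some $i\ne j$ has $\pi(i)\ge\eta/K$. For this pair $h=O(1/\tau)$, uniformly over all such policies. For large $\tau$, every such policy therefore has loss at least
$$\epsilon=\frac{\eta M_-}{4K}.$$

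Choose $T$ so that the flow of $Q$ has $Q(\theta_T)<\epsilon$ and $\pi_{\theta_T}(j)>1-\eta$. By continuous dependence, for large $\tau$ the flow (5) also has loss below $\epsilon$ and $\pi_{\theta_T}(j)>1-\eta$, for both $r$ and $-r$. Its loss never increases, so $\pi_{\theta_t}(j)$ never returns to $1-\eta$. Since $\eta$ was arbitrary, the theorem follows. ∎
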